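# A Sharp Dead-Code Threshold for Soft Prototype Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

A soft prototype layer assigns each token to $K$ prototypes through a softmax at temperature $T$ and is trained on the assignment-weighted squared distance. This loss has been proposed as a guarantee against dead codes. This paper determines how many codes its optimal banks use, for data with Gaussian tails in any fixed dimension $d$, as $K\to\infty$ and $T\to0$.

The answer is not monotone in $K$. Almost all codes are used when $K\ll T^{-d/2}$. **Almost all are dead** from there up to a sharp threshold $K_c\asymp T^{-d/2}\log^d(1/T)$: the prototypes move into the tails and follow a semicircle law. Above the threshold, **the live fraction is $1-K_c/K$**, and the live prototypes follow the square root of the data density. The constant in $K_c$ is given by the least density of a stealthy point set, which $E_8$ and the Leech lattice attain in dimensions 8 and 24.

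The analysis also gives a repair. For $K\gg K_c$, doubling the variance term of the loss makes code usage asymptotically uniform, and no other weight does.

## 1. Introduction

A learned codebook is useful only to the extent that its codes are selected. Soft assignments are a natural remedy for unused codes, because every prototype then receives a gradient. The assignment-weighted distortion appears in Deep $k$-Means [3], Equilibrium $K$-Means [4] and Deep Dual Competitive Learning (DDCL) [2].

Cirrincione and Kumar [1] build a transformer readout and a differentiable quantiser on this loss. They argue that its variance term separates the prototypes and that positive assignments ensure full utilisation [1, Proposition 4]. Positivity, however, does not prevent the share of a code from being negligible compared with $1/K$. For hard assignments, the allocation of a large codebook is described by Zador's theorem [5]. For soft assignments, the zero-temperature limit has been studied with $K$ fixed [6]. Neither theory covers banks in which many prototypes compete for each token.

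The main contributions are:

1. **The utilisation law** (Section 3): the live fraction and the limiting distribution of optimal banks, with a sharp threshold in every dimension.
2. **Its mechanism** (Section 4): the loss is a score matching objective, and an accurate score requires a minimum density of prototypes even where data are rare.
3. **A loss with uniform usage** (Section 5.1).
4. **A gluing construction** (Appendix A): pieces of an arbitrary stealthy set, at different densities, are joined with superpolynomially small low-frequency error. This makes the threshold sharp even when the optimal set is unknown.

Section 2 gives the background. Section 6 compares earlier work, Section 7 discusses limitations and Section 8 concludes.

## 2. Background

### 2.1 DDCL and the loss decomposition

Let $\rho$ be the density of the embeddings in $\mathbb R^d$, and write $\rho_a=\rho^a/\int\rho^a$. For a bank $P=(p_1,\dots,p_K)$, put
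$$d_k(x)=|x-p_k|^2,\qquad q_k=\frac{e^{-d_k/T}}{\sum_je^{-d_j/T}},\qquad \mu=\sum_kq_kp_k,\qquad d_{\min}=\min_kd_k .$$
The DDCL loss is $\int\sum_kq_kd_k\,d\rho=L_{\rm OLS}+V$, where
$$L_{\rm OLS}=\int|x-\mu|^2d\rho,\qquad V=\int\sum_kq_k|p_k-\mu|^2d\rho .$$
The identity requires the soft centroid in $L_{\rm OLS}$, as in [2], rather than the nearest prototype displayed in [1]. Consider, for fixed $\beta>0$,
$$\mathcal L_\beta=L_{\rm OLS}+\beta V,\qquad a=\beta/2 .$$
The DDCL loss is $\mathcal L_1$.

### 2.2 Hard quantisation

**Fact 1** (Zador; [5, Theorems 6.2 and 7.5]). *Let $\rho$ have all moments finite. For $s\ge1$, the least value of $\int\min_k|x-p_k|^sd\rho$ is asymptotic to a positive constant times $K^{-s/d}$. Denote it by $D_K$ when $s=2$. The empirical measures of banks with $\int d_{\min}\,d\rho\sim D_K$ converge weakly to $\rho_{d/(d+2)}$.*

### 2.3 Stealthy point sets

Write $B_r$ for the open ball of radius $r$ about the origin, $\omega_d=|B_1|$, and $\hat\phi(\xi)=\int\phi(x)e^{-2\pi i\xi\cdot x}dx$. Multisets are identified with their counting measures. The following is a deterministic form of the notion studied in [7–9].

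**Definition 1.** A multiset $X\subset\mathbb R^d$ with boundedly many points per unit ball is *stealthy with density* $\sigma>0$ if
$$\sum_{p\in X}\phi(p)=\sigma\int\phi\qquad\text{whenever }\hat\phi\in C_c^\infty(B_1).$$
The infimum of these densities is $\sigma_d$.

Section 5.2 shows that $0<\sigma_d<\infty$.

## 3. The Utilisation Law

### 3.1 Definitions

Throughout, $\rho=e^{-U}$ with
$$U(x)=\tfrac12x^\top\Sigma^{-1}x+U_1(x),$$
where $\Sigma$ is positive definite and each derivative of $U_1$ of order at least one is bounded. This includes Gaussians, finite Gaussian mixtures with a common covariance, and every bounded embedding with added Gaussian noise.

The loss has the exact lower bound
$$\mathcal L_\beta\ge \mathcal L_\beta^0:=adT-\tfrac14a^2T^2\int|\nabla U|^2d\rho$$
(Proposition 1). Define the *excess* $\mathcal E(P)=4T^{-2}(\mathcal L_\beta(P)-\mathcal L_\beta^0)$, and let $\mathcal E^*$ be its infimum over banks of size $K$. A sequence of banks is *optimal* if $\mathcal E(P)\le(1+o(1))\mathcal E^*$. Exact minimisers are included.

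**Definition 2.** The usage of code $k$ is $\bar q_k=\int q_k\,d\rho$. A sequence of banks has *live fraction* $\theta$ if
$$\lim_{\eta\downarrow0}\ \limsup_{T\to0}\Bigl|\tfrac1K\#\{k:\bar q_k\ge\eta/K\}-\theta\Bigr|=0 .$$

Put $\ell=\log(1/T)$ and
$$\boxed{K_c=\frac{\sigma_d\sqrt{\det\Sigma}}{\omega_d\,d!}\;\frac{\ell^{\,d}}{T^{d/2}}}$$
Let $w$ be the probability density proportional to $(1-|y|^2)_+^{d/2}$. For $d=1$ it is the semicircle law.

### 3.2 Main theorem

**Theorem 1** (Utilisation law). *Let $T\to0$ and $K\to\infty$ with $K\le T^{-O(1)}$, and let the banks $P$ be optimal for $\mathcal L_\beta$.*

*(i) If $KT^{d/2}\to0$ and $\beta=1$, the live fraction is $1$, and $\frac1K\sum\delta_{p_k}\to\rho_{d/(d+2)}$ weakly.*

*(ii) If $KT^{d/2}\to\infty$ and $K/K_c\to\kappa\in[0,1]$, the live fraction is $0$. With $\Lambda_K=\ell\,(K/K_c)^{1/d}$, the empirical measure of the points $\Sigma^{-1/2}p_k/\sqrt{2\Lambda_K}$ converges weakly to $w$.*

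*(iii) If $K/K_c\to\kappa\in(1,\infty]$, the live fraction is $\theta=1-1/\kappa$, and $\frac1K\sum\delta_{p_k}\to\theta\rho_{a}$ vaguely. The empirical measure of the points $\Sigma^{-1/2}p_k/\sqrt{2\ell}$ converges weakly to $\theta\delta_0+(1-\theta)w$. For every $D$,*
$$\frac1K\sum_{|p_k|\le D}\Bigl|K\bar q_k-\frac{\rho(p_k)}{\theta\rho_a(p_k)}\Bigr|\longrightarrow0.\tag{1}$$

The prototypes at bounded positions will be called the *core*, and those escaping to infinity the *halo*. For the DDCL loss the theorem reads as follows.

| Bank size | Live fraction | Location of the prototypes |
|---|---|---|
| $K\ll T^{-d/2}$ | $1$ | density $\propto\rho^{d/(d+2)}$ |
| $T^{-d/2}\ll K\le K_c$ | $0$ | halo |
| $K>K_c$ | $1-K_c/K$ | $K_c$ in the halo, the rest with density $\propto\sqrt\rho$ |

## 4. Theoretical Analysis

Constants $c,C$ may depend on fixed parameters but not on $T$ or $K$. Constants in $O(\delta)$ and $O(\sqrt\delta)$ depend only on $d,\beta,\rho$.

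### 4.1 The loss as score matching

Let $g(x)=(\pi T)^{-d/2}e^{-|x|^2/T}$ and $f(x)=\sum_kg(x-p_k)$. The measure $f\,dx/K$ has the same limits as the empirical measure under each scaling in Theorem 1.

**Proposition 1** (Score identity). *For every bank,*
$$\mathcal E(P)=\int|\nabla\log f+a\nabla U|^2d\rho=\int\Bigl|\nabla\log\frac f{\rho_a}\Bigr|^2d\rho.\tag{2}$$

*Proof.* Differentiation gives
$$\nabla\log f=\frac2T(\mu-x),\qquad\Delta\log f=\frac4{T^2}\sum_kq_k|p_k-\mu|^2-\frac{2d}T .$$
Thus $\mathcal L_\beta=adT+\frac{T^2}4\int(|\nabla\log f|^2+2a\Delta\log f)\,d\rho$. Integrate the last term by parts and complete the square. ∎

For $\beta=2$ this is the known identity between Stein's unbiased risk estimate and score matching [11], [12, Remark 2]. For $\beta=1$ it is the computation behind the Donsker–Varadhan formula [13].

**Remark 1.** Since $|\mu-x|^2\le\sum q_kd_k\le d_{\min}+T\log K$, dominated convergence shows that prototypes sent to infinity have no effect. Hence $\mathcal E^*$ is the minimum over banks of *at most* $K$ prototypes. It is positive for small $T$, because $\nabla\log f+2x/T$ is bounded for every finite bank. Optimal sequences therefore exist.

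### 4.2 Small banks

**Lemma 1.** *For $0<\eta<1$ and every set $A$ of positive measure,*
$$(1-\eta)\int_A\sum_kq_kd_k\,d\rho\le\int_Ad_{\min}\,d\rho+T\rho(A)\log\frac{C_\eta KT^{d/2}}{\rho(A)} .$$

*Proof.* By Jensen's inequality,
$$(1-\eta)\sum q_kd_k\le T\log\sum q_ke^{(1-\eta)d_k/T}\le d_{\min}+T\log\sum e^{-\eta d_k/T}.$$
Apply Jensen's inequality again on $A$, using $\int e^{-\eta d_k/T}d\rho\le\|\rho\|_\infty(\pi T/\eta)^{d/2}$. ∎

*Proof of Theorem 1(i).* With $A=\mathbb R^d$, the logarithm in Lemma 1 is eventually negative. Hence $\inf\mathcal L_1\sim D_K$. Since $\mathcal L_1^0\ge0$ for small $T$, optimal banks satisfy $\int d_{\min}d\rho\le\mathcal L_1\sim D_K$. Fact 1 gives the limiting distribution.

Let $S=\{k:\bar q_k\ge\eta/K\}$. Outside a set of probability at most $\sqrt\eta$, one has $\sum_{S}q_k\ge1-\sqrt\eta$, so $\min_Sd_k\le\sum q_kd_k/(1-\sqrt\eta)$. Add $\lceil\delta K\rceil$ points that are optimal for the fourth-power distortion, and use Cauchy–Schwarz on the exceptional set. This gives
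$$D_{|S|+\lceil\delta K\rceil}\le\bigl((1-\sqrt\eta)^{-1}+C_\delta\eta^{1/4}+o(1)\bigr)D_K .$$
Apply Fact 1, and let $\eta\to0$ and then $\delta\to0$. ∎

### 4.3 A small score forces a high prototype density

Define
$$r(b)=\sqrt{\frac b{2\pi^2T}},\qquad n(b)=\sigma_d\,r(b)^d .$$
Thus $|\hat g|^2=e^{-b}$ at frequency $r(b)$. Integration in polar coordinates gives
$$N(\Lambda):=\int n\bigl((\Lambda-\tfrac12x^\top\Sigma^{-1}x)_+\bigr)dx=K_c\,(\Lambda/\ell)^d.\tag{3}$$

**Lemma 2** (Local density bound). *For each $\delta>0$ there is $b_0$ such that, for all $b\ge b_0$ and all $T$, $x$ and $P$,*
$$T^{1-d/2}\int_{B(x,b\sqrt T)}|\nabla\log f|^2\le e^{-b}\quad\Longrightarrow\quad f(x)\ge(1-\delta)\,n(b).$$

*Proof.* Scale to $T=1$, $x=0$, and take a sequence of counterexamples with $b\to\infty$.

*Near constancy.* One has $\nabla^2\log f\succeq-2I$. If $|\nabla\log f(y)|=m$, it follows that $|\nabla\log f|\ge m/4$ on a cone with vertex $y$, half-angle $\pi/3$ and radius $\min(m/8,1)$. Hence $m^2\min(m,1)^d\le Ce^{-b}$ for $y\in B_{b-1}$, and $f/f(0)\to1$ uniformly there. Let $\lambda\sim f(0)$ be the mean of $f$ on $B_{b/8}$. The Poincaré inequality on this ball gives
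$$\int_{B_{b/8}}|f-\lambda|\le b^C\lambda e^{-b/2}.$$

*Removing distant prototypes.* Let $\nu$ consist of the prototypes in $B_{b/2}$. It has at most $C\lambda$ points per unit ball. If $|p|\ge b/2$ and $|x|\le b/8$, comparison with the unit ball centred at $bp/(4|p|)$ gives
$$g(x-p)\le Ce^{-cb^2}\int_{B_{b/2}}g(y-p)\,dy .$$
So $f-\nu*g\le b^C\lambda e^{-cb^2}$ on $B_{b/8}$. In particular $\nu*g(0)\sim\lambda$, which forces $\nu$ to have a point in a fixed ball $B_C$. Also, for each fixed $0<\epsilon<1/2$,
$$\int|\nu*g-\lambda|\,e^{-\epsilon|x|^2}dx\le b^C\lambda e^{-b/2}.$$

*Deconvolution.* Put $\gamma(p)=e^{-\epsilon|p|^2/(1+\epsilon)}$. A Gaussian integral gives
$$\int g(x-p)\,e^{-\epsilon|x|^2-2\pi i(1+\epsilon)\xi\cdot x}dx=(1+\epsilon)^{-d/2}e^{-\pi^2(1+\epsilon)|\xi|^2}\gamma(p)\,e^{-2\pi i\xi\cdot p}.$$
With $r=r(b)$, the Fourier transform of $\gamma\cdot(\nu-\lambda)$ is therefore at most $b^C\lambda e^{-\epsilon b/2}$ in modulus on $B_{(1-\epsilon)r}$.

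*The limit.* Dilate $\nu$ by $r$ to obtain $X_b$, and put $\sigma=\lambda/r^d\le(1-\delta+o(1))\sigma_d$. The Fourier transform of $\gamma(\cdot/r)(X_b-\sigma)$ is $o(\sigma)$ uniformly on $B_{1-\epsilon}$.

Test against translates of a nonnegative function that is at least $1$ on $B_1$ and has Fourier transform in $C_c^\infty(B_{1/2})$. This shows that $\gamma(\cdot/r)X_b$ has mass at most $C\sigma$ per unit ball. One of its atoms has mass at least $c$, so $\sigma$ is bounded below.

Along a subsequence, $\sigma$ converges and $X_b$ converges vaguely to a multiset $X$. The uniform mass bound permits passage to the limit against Schwartz functions. Since $\epsilon$ is arbitrary, $X$ is stealthy with density in $(0,(1-\delta)\sigma_d]$. This is a contradiction. ∎

**Lemma 3** (The halo is necessary).

*(a) Fix $\delta,C_0>0$. If $b\to\infty$ and $b\le(1-\delta)\ell$, then*
$$\rho\{x:|x|^2\le C_0\ell,\ f(x)<(1-\delta)n(b)\}\le Cb^de^b\,T\mathcal E(P).$$

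*(b) Suppose $\Lambda\to\infty$, $\Lambda\le(1+o(1))\ell$ and $T\mathcal E(P)\le e^{-(1-o(1))\Lambda}$. For every nonnegative $\varphi\in C_c(\mathbb R^d)$,*
$$\int\varphi\bigl(\Sigma^{-1/2}x/\sqrt{2\Lambda}\bigr)f(x)\,dx\ge\Bigl(\int\varphi w-o(1)\Bigr)N(\Lambda).$$

*Proof.* (a) At each point of the set, the hypothesis of Lemma 2 fails. The corresponding integral of $|a\nabla U|^2$ is $O(T\ell^{d+1})=o(e^{-b})$. Hence
$$T^{1-d/2}\int_{B(x,b\sqrt T)}|\nabla\log f+a\nabla U|^2\ge e^{-b}/2 .$$
The density $\rho$ varies by a bounded factor on this ball. Multiply by $\rho(x)$, integrate and use (2).

(b) In the variable $y=\Sigma^{-1/2}x/\sqrt{2\Lambda}$, one has $U=\Lambda(|y|^2+o(1))$. Apply (a) with $b=(1-t^2-2\delta)\Lambda$, where $t^2+2\delta<1$. The subset of $\{|y|\le t\}$ on which $f<(1-\delta)n(b)$ has Lebesgue measure tending to zero. Use finitely many values of $t$ to approximate (3) from below, and let $\delta\to0$. ∎

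### 4.4 The cost of a small core

Lemma 3 bounds the halo from below. It remains to show that an optimal bank puts all its other prototypes in the core. This is decided in the thin shell where the core density falls to $n(\ell)$.

By the coarea formula and the divergence theorem, the image of $|\nabla U|^2\rho$ under $U$ has density
$$J(s)=e^{-s}\int_{\{U=s\}}|\nabla U|=e^{-s}\int_{\{U<s\}}\Delta U\sim C\,s^{d/2}e^{-s}\qquad(s\to\infty).\tag{4}$$
Here $\Delta U_1$ contributes only $O(s^{(d-1)/2})$ to the last integral, because $\nabla U_1$ is bounded.

In case (iii) of Theorem 1, define $s_\tau$ for fixed $\tau>0$ by requiring $\tau K\rho_a=n(\ell)$ on $\{U=s_\tau\}$. Then $s_\tau\to\infty$, $s_\tau=O(\log(KT^{d/2}))=O(\ell)$, and
$$J(s_\tau)\sim\tau^{-1/a}J(s_1).\tag{5}$$
Define $\vartheta>0$ and $u$ by
$$f=\vartheta K\rho_ae^u,\qquad\int u\,d\rho=0 .$$
Since $x\cdot\nabla U\ge|x|$ outside a ball, $\rho$ satisfies a Poincaré inequality [10]. Thus
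$$\int u^2d\rho\le C\int|\nabla u|^2d\rho=C\mathcal E(P).\tag{6}$$

**Proposition 2.** *In case (iii), any banks with $\vartheta\le\tau$ satisfy $\mathcal E(P)\ge(2a^2/e-o(1))J(s_\tau)$.*

*Proof.* Write $s=s_\tau$ and $J=J(s)$. It suffices to treat subsequences with $\mathcal E=O(J)$. Let
$$v_*(t)=\begin{cases}ae^{t-1},&t\le1,\\ at,&t\ge1,\end{cases}\qquad I(v)=\int_{\mathbb R}v'(t)^2e^{-t}dt .$$
Then $I(v_*)=2a^2/e$. Put $v=v_*(U-s)$. By (4), $\int|\nabla v|^2d\rho\sim I(v_*)J$. Integration by parts gives
$$\int\nabla u\cdot\nabla v\,d\rho=a\int_{U>s+1}u\,|\nabla U|^2d\rho-\int u\,v_*'(U-s)\,\Delta U\,d\rho.\tag{7}$$
Splitting at $U=s/2$, above which $|\nabla U|^2\ge cs$, shows that $\int v_*'(U-s)^2d\rho=o(J)$. By (6), the last term of (7) is $o(J)$.

Apply Lemma 3(a) with $b=(1-\delta)\ell$. Let $E$ be the union of its exceptional set and $\{|x|^2>C_0\ell\}$. For $C_0$ large,
$$\int_E(1+|x|)^4d\rho\le T^{\delta/2}J .$$
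Outside $E$, the assumption $\vartheta\le\tau$ gives $u\ge a(U-s)-O(\delta)$. By Cauchy–Schwarz and (6), the integral of $(|u|+|U-s|+1)|\nabla U|^2\rho$ over $E$ is $o(J)$. The first term of (7) is therefore at least
$$\Bigl(a^2\int_1^\infty te^{-t}dt-O(\delta)-o(1)\Bigr)J=\bigl(2a^2/e-O(\delta)-o(1)\bigr)J .$$
Conclude from $|\nabla u|^2\ge2\nabla u\cdot\nabla v-|\nabla v|^2$ by letting $\delta\to0$. ∎

### 4.5 Matching constructions

**Proposition 3.** *In case (ii), $T\mathcal E^*\le e^{-(1-o(1))\Lambda_K}$. In case (iii), $\mathcal E^*\le(2a^2/e+o(1))J(s_\theta)$.*

The proof is in Appendix A.

### 4.6 Proof of the threshold

*Proof of Theorem 1(ii).* Here $\Lambda_K\to\infty$ and $N(\Lambda_K)=K$. By Proposition 3 and Lemma 3(b), every vague limit of the rescaled empirical measures dominates $w$. These are probability measures, so they converge weakly to $w$. In particular, each fixed ball $B_D$ contains $o(K)$ prototypes.

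By Markov's inequality, the total usage of the prototypes outside $B_D$ is at most $\rho(B_{D-1}^c)+\mathcal L_1$. Moreover $\mathcal L_1\le\mathcal L_\beta/\min(1,\beta)\to0$. The fraction of codes with $\bar q_k\ge\eta/K$ is thus at most $\rho(B_{D-1}^c)/\eta+o(1)$. Let $D\to\infty$. ∎

*Proof of Theorem 1(iii).* If $\vartheta\le\tau<\theta$ along a subsequence, Propositions 2 and 3 contradict (5). Hence $\liminf\vartheta\ge\theta$. Since $\mathcal E\to0$, (6) gives $u\to0$ in measure, so $(\theta\rho_a-f/K)_+\to0$ in $L^1$.

If $\kappa<\infty$, Lemma 3(b) with $\Lambda=\ell$ shows that every rescaled limit dominates $w/\kappa=(1-\theta)w$. The two lower bounds concern different length scales, and their masses sum to one. When $\kappa=\infty$, the first already has mass one. The bounds are therefore equalities. This proves the distributional statements and shows that $f/K\to\theta\rho_a$ in $L^1_{\rm loc}$.

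Put $\psi=\rho/(\theta\rho_a)$. Since $\bar q_k=\int g(x-p_k)\rho/f\,dx$, for any $D'>D$ the left side of (1) is at most
$$\int_{B_{D'}}|\rho-\psi f/K|\,dx+\rho(B_{D'}^c)+o(1).$$
This proves (1). Consequently the usage of the prototypes outside $B_D$ tends to $\rho(B_D^c)$.

The fraction of codes with $\bar q_k\ge\eta/K$ is therefore at most $\theta+\rho(B_D^c)/\eta+o(1)$ for every $D$. By (1), it is at least $\theta\rho_a(B_D)-o(1)$ whenever $\eta<\inf_{B_D}\psi$. The live fraction is $\theta$. ∎

## 5. Theoretical Connections

### 5.1 Uniform usage

**Corollary 1.** *In case (iii),*
$$\sum_k\Bigl|\bar q_k-\frac1K\Bigr|\longrightarrow\|\rho-\theta\rho_{\beta/2}\|_{L^1}+1-\theta .$$
*The limit is zero if and only if $\beta=2$ and $K/K_c\to\infty$.*

*Proof.* By (1), the prototypes in $B_D$ contribute $\int_{B_D}|\rho-\theta\rho_a|+o(1)$. The others contribute $1-\theta\rho_a(B_D)$, up to an error of at most $\rho(B_D^c)+o(1)$. Let $D\to\infty$. ∎

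Thus $L_{\rm OLS}+2V$ balances a sufficiently large bank without an explicit penalty on usage.

### 5.2 The threshold and sphere packing

The next bound is the Cohn–Elkies argument [14] in the form used by Cohen, Cohn and Viazovska [9, Theorem 3.1]. A proof is included because Definition 1 is deterministic.

**Proposition 4.** *Let $\psi\ge0$ be a nonzero even Schwartz function with $\hat\psi\le0$ outside $B_1$. Then $\sigma_d\ge\psi(0)/\hat\psi(0)$.*

*Proof.* After an arbitrarily small dilation, $\hat\psi\le0$ outside $B_{1-\epsilon}$. Let $X$ be stealthy with density $\sigma$. Take a nonzero $\chi\ge0$ with $\hat\chi\in C_c^\infty$, and put $\chi_L=\chi(\cdot/L)$. For large $L$, the Fourier transform of $\chi_LX$ equals $\sigma\hat\chi_L$ on $B_{1-\epsilon}$. Hence
$$\psi(0)\,\sigma\!\int\chi_L^2\le\sum_{p,p'\in X}\chi_L(p)\chi_L(p')\psi(p-p')\le\sigma^2\!\int\hat\psi\,|\hat\chi_L|^2 .$$
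Divide by $\int\chi_L^2$ and let $L\to\infty$. ∎

Taking $\hat\psi$ to be the self-convolution of a smooth approximation to $1_{B_{1/2}}$ gives $\sigma_d\ge2^{-d}\omega_d$. Conversely, by Poisson summation, a lattice is stealthy if its dual has no nonzero vector in $B_1$. Hence $\sigma_1=1$.

The papers [15, 16] construct radial Schwartz functions $\Phi$ with $\Phi(0)=\hat\Phi(0)=1$, $\hat\Phi\ge0$, and $\Phi\le0$ outside radius $\sqrt2$ for $d=8$ and radius $2$ for $d=24$. Rescaling these functions and comparing with $E_8$ and the Leech lattice gives
$$\sigma_8=2^{-4},\qquad\sigma_{24}=2^{-24}.$$
The planar function announced in [17] likewise gives $\sigma_2=\sqrt3/2$. Theorem 1 does not depend on these values. For the standard normal on the line, its threshold is $K_c=\log(1/T)/(2\sqrt T)$.

## 6. Comparison with Related Results

**Hard and soft quantisation.** Global minimisers of hard distortion use every code under a mild nondegeneracy assumption [18]. With $K$ fixed, soft objectives converge to the hard one as $T\to0$ [6]. Theorem 1(i) extends this agreement to $K\ll T^{-d/2}$, and part (ii) shows that it fails beyond that scale.

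**Magnification control.** The exponent relating prototype density to data density can be adjusted by modifying the learning rule [19] or the power of the hard distortion [20]. For $\mathcal L_\beta$ above the threshold it is $\beta/2$ in every dimension. The value $1/2$ agrees with He's observation [4] that the Boltzmann loss discourages crowding in large clusters.

**Gaussian mixtures.** Ghosh et al. [12] prove statistical rates for score matching with a fixed noise level and a free mixing distribution. Ma, Wu and Yang [21] determine the order of the number of freely weighted components needed to approximate a mixture. Here the weights are equal, and the result gives the location and usage of the optimal components.

## 7. Discussion

### 7.1 Why optimal banks contain dead codes

Discreteness produces oscillations in $f$. At prototype density $n(b)$, their contribution to (2) near $x$ is roughly $T^{-1}e^{-U(x)-b}$. Equalising this quantity gives $b=\Lambda-U(x)$, which spreads the prototypes far beyond the typical data. When $\Lambda$ reaches $\ell$, the oscillations cost less than an incorrect smooth profile. The halo then saturates and further prototypes enter the core, much as in Bose–Einstein condensation.

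### 7.2 Limitations

The theorem concerns global optimisation of the unregularised population loss with a frozen encoder. The relevant differences in loss are small, and no claim is made about how quickly training resolves them. Stopping gradients through the assignments leads to a different objective.

The dimension is fixed as $K$ grows, so the theorem does not describe the small, high-dimensional banks tested in [1]. The crossover $K\asymp T^{-d/2}$ is not treated.

## 8. Conclusions

The variance term of the DDCL loss does not guarantee utilisation. Once $KT^{d/2}\to\infty$, optimal banks have live fraction $(1-K_c/K)_+$, whatever positive weight the term receives. The weight instead determines where the live prototypes lie. Uniform usage in this regime requires both $K\gg K_c$ and weight two.

## Appendix A. Proof of Proposition 3

A stealthy set of nearly minimal density may be rigid, and cutting it creates low-frequency error. The construction first compresses each piece near its boundary. The error can then be removed by moving points in the compressed regions.

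### A.1 From densities to banks

Fix $\delta,c_0\in(0,1)$. Let $\Lambda\to\infty$ with $\Lambda=O(\ell)$. Put $R=C_\Sigma\sqrt\Lambda$, with $C_\Sigma$ so large that $U\ge\Lambda+c|x|^2$ outside $B_R$. *Negligible* means $O(T^j)$ for every $j$.

A *design with margin $M$* consists of a smooth function $h>0$ on $B_{R+3}$ and compact sets $G$, called *grains*, with the following properties.

- **(D1)** $D^j\log h=O(\ell^j)$ for each $j\ge1$, and $\int h\le e^{O(\Lambda)}T^{-d/2}$.
- **(D2)** The $1/\ell$-neighbourhoods $G^+$ of the grains are disjoint and lie in $B_R$. Outside the grains, $h\ge Mn(\Lambda)$. If $d\ge2$, the complement of their union is connected.
- **(D3)** Each grain has a number $b_G\in[c_0\Lambda,2\Lambda]$ with $b_G\ge\Lambda-\inf_{G^+}U$. On $G^+$, the density $h$ is the image of the constant density $\lambda_G=(1+\delta)^{3d}n(b_G)$ under a diffeomorphism $F$ of $\mathbb R^d$.
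- **(D4)** The set $F^{-1}(G^+)$ lies in $B_{O(\ell)}$. On it, $\|DF\|\le1+\delta$ and $D^jF=O(\ell^{j-1})$. At points mapped within $1/\ell$ of $\partial G$, one has $\|DF\|\le1/M$.

Extend $h$ by zero and put $\mathcal E(h)=\int_{B_R}|\nabla\log(h*g)+a\nabla U|^2d\rho$. By (D1), uniformly on $B_R$,
$$h*g\sim h,\qquad\nabla\log(h*g)=\nabla\log h+o(1).\tag{8}$$

**Lemma 4** (Realisation). *There is $M=M(d,\delta,c_0)$ such that every design with margin $M$ yields a bank of at most $\int h+o(N(\Lambda))$ prototypes with*
$$\mathcal E(P)^{1/2}\le\mathcal E(h)^{1/2}+\bigl(\Lambda^Ce^{-\Lambda}/T\bigr)^{1/2}.$$

Correcting an equal-weight quadrature by moving well-distributed points is an idea used in [22]. Here the correction must also remain local.

*Proof.* In Steps 1–4, rescale lengths so that $r(\Lambda)=1$, keeping the names of the sets above. Then $\hat g(\xi)=e^{-\Lambda|\xi|^2/2}$ and $c\le h\le T^{-C}$. The original length $\ell^{-2}$ exceeds $T^{-1/3}$, so $h$ varies by a factor $1+o(1)$ over distance $T^{-1/4}$.

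For a scalar or vector measure $A$, put $\|A\|=\sup_{x\in B_{R+3}}|A|(B(x,1))/h(x)$. Let $k$ be a fixed Schwartz function with $\hat k=1$ on $B_t$. Every Schwartz seminorm of $g-k*g$ is $O(\Lambda^Ce^{-t^2\Lambda/2})$. Therefore, on $B_R$,
$$|A*D^j(g-k*g)|\le\Lambda^Ce^{-t^2\Lambda/2}\|A\|\,h\qquad(j\le2).\tag{9}$$
If $\|A\|=O(1)$, the part of $A$ farther than $T^{-1/4}$ from the evaluation point contributes negligibly.

Put $b(x)=\max\{c_0\Lambda,\min(\Lambda,\Lambda-U(x))\}$. The first four steps construct a multiset $\nu$ with at most $\int h+1$ points such that
$$|D^j((\nu-h)*g)(x)|\le\Lambda^Ce^{-b(x)/2}h(x)\qquad(x\in B_R,\ j=0,1).\tag{10}$$

**Step 1: deforming a stealthy set.** Fix a stealthy set of density at most $(1+\delta)^d\sigma_d$, and dilate it to a set $X_G$ of density $\lambda_G$. The identity in Definition 1 then holds for spectra in $B_{(1+\delta)^2r_G}$, where $r_G=\sqrt{b_G/\Lambda}\asymp1$. Put $Y_G=F(X_G)$. Choose a cutoff $0\le\chi_G\le1$ that equals $1$ on $G$, is supported within original distance $1/(2\ell)$ of $G$, and satisfies $D^j\chi_G=O(T^{j/3})$.

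The Fourier transform of $\chi_G(Y_G-h)$ is negligible for $|\xi|\le(1+\delta/2)r_G$. Indeed, it equals $\sum_{X_G}\phi-\lambda_G\int\phi$, where
$$\phi(y)=\chi_G(F(y))\,e^{-2\pi i\xi\cdot F(y)}.$$
For $|\zeta|\ge(1+\delta)(1+3\delta/4)r_G$, the phase in the integral defining $\hat\phi(\zeta)$ has gradient at least $c(1+|\zeta|)$. Each integration by parts gains a factor $T^{1/3}/(1+|\zeta|)$. The support of $\phi$ and derivatives in $\zeta$ cost only fixed powers of $1/T$. Thus $\phi$ is the sum of a function to which the stealth identity applies and one with negligible Schwartz seminorms.

**Step 2: counting points.** In Steps 2–4, the constants in the counting and displacement estimates depend only on $d,\delta,c_0$.

Apply Definition 1 to the indicator of a cube convolved with a fixed band-limited kernel of integral one. This shows that a cube of side $L$ contains $\lambda_GL^d+O(L^{d-1})$ points of $X_G$. Fix $L$ so that the count is always within a factor two of $\lambda_GL^d$. Covering preimages of unit balls by a grid of such cubes and using $\|DF\|\le2$ gives $\|\chi_GY_G\|\le C$.

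Consider the positive measure
$$\omega=h+\sum_G\chi_G(Y_G-h).$$
There are at most $\ell^C$ grains. For each, apply (9) with $t=r_G$ and $\hat k$ supported in $B_{(1+\delta/2)r_G}$, and use Step 1 for the low frequencies. It follows that $\omega$ satisfies (10) and has mass $\int h+o(1)$.

Suppose $d\ge2$. Partition space into cubes $Q$ of a small fixed side $\alpha$, keeping those that meet $B_{R+2}$. Call a cube *active* if it is not contained in a grain.

Let $M\ge8\sqrt d\,L/\alpha$. If $Q$ lies within original distance $3/(4\ell)$ of $\partial G$, the $L$-cubes meeting the preimage of its central half lie in $F^{-1}(Q)$. Hence $Y_G(Q)\ge2^{-d-2}\int_Qh$. Since $\chi_G$ is nearly constant on $Q$,
$$\omega(Q)\ge c\int_Qh\tag{11}$$
for every cube within $T^{-1/4}$ of an active cube. Increase $M$, depending on $\alpha$, so that $c\int_Qh\ge2$ on active cubes.

**Step 3: rounding.** By (D2), the graph of touching active cubes is connected. Choose a spanning tree rooted at the outer boundary. Move the $\omega$-mass of each active cube to its centre. Working from the leaves, keep the integer part of the accumulated mass and pass the remainder to the parent. Leave the other cubes unchanged.

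This produces a multiset $\nu_0$. It has $n_Q\ge\frac c2\int_Qh$ points in each cube covered by (11). A displacement contributes a divergence:
$$\delta_{p+z}-\delta_p=-\operatorname{div}\Bigl(z\int_0^1\delta_{p+tz}\,dt\Bigr).$$
Hence $\nu_0-\omega=\operatorname{div}A_0$ with $\|A_0\|\le C\alpha$, up to terms supported outside $B_{R+1}$. Such terms have negligible effect on (10). Discard them, and restrict $A_0$ to $B_{R+1}$.

**Step 4: correction.** Take a fixed real Schwartz kernel whose Fourier transform is $1$ on $B_1$. Truncate it smoothly at radius $T^{-1/5}$ to obtain $k$. The truncation is negligible, so (9) still holds with $t=1$.

Given $\nu_j$ and $A_j$, put $Z_j=A_j*k$ and $e_j=\sup|Z_j|/h$. Move every point that was initially in $Q$ by $n_Q^{-1}\int_QZ_j$. This displacement is at most $Ce_j$. Write the resulting change as $\nu_{j+1}-\nu_j=-\operatorname{div}Z_j'$, using the displacement formula, and set $A_{j+1}=Z_j-Z_j'$.

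The contribution of $Q$ to $A_{j+1}$ has integral zero and total variation at most $2\int_Q|Z_j|$. Its support has diameter at most $C(\alpha+\sum_{i\le j}e_i)$. As long as this is at most one,
$$\|A_{j+1}\|\le Ce_j,\qquad e_{j+1}\le C\Bigl(\alpha+\sum_{i\le j}e_i\Bigr)e_j .$$
Since $e_0\le C\alpha$, a sufficiently small $\alpha$ gives $e_j\le2^{-j}e_0$ by induction. This fixes $\alpha$ and then $M$.

Stop after $m=\lceil\ell^2\rceil$ steps. The supports have spread by $o(T^{-1/4})$, so the lower bound on $n_Q$ applied at every step. Telescoping gives
$$\nu_m-\omega=\operatorname{div}\Bigl(A_m+\sum_{j<m}(A_j-A_j*k)\Bigr).$$
Here $A_m$ is negligible and $\sum\|A_j\|\le C$. By (9), $\nu=\nu_m$ satisfies (10).

For $d=1$, instead let $\nu$ consist of the points of $B_{R+2}$ at which $\int_0^xh$ is an integer. It is the image of $\mathbb Z$ under the inverse of this primitive. By (D2)–(D4), with $M\ge4$, one has $h(x)\ge(1+\delta)^2r(b(x))$. The argument of Step 1, with a cutoff of original width $\ell^{-2}$ about $x$, and (9) give (10) directly.

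**Step 5: the excess.** Return to the original units. By (8) and (10),
$$\int_{B_R}|\nabla\log(\nu*g)-\nabla\log(h*g)|^2d\rho\le\frac{\Lambda^C}T\int_{B_R}e^{-b(x)}d\rho\le\frac{\Lambda^Ce^{-\Lambda}}T .$$
For each $j\ge2$ with $2^j\sqrt T\le1$, add a $2^j\sqrt T$-net of the shell $R+j\le|x|\le R+j+1$. This uses $O(R^{d-1}T^{-d/2})=o(N(\Lambda))$ points and has negligible effect on $B_R$. Now $d_{\min}\le C8^jT$ on the $j$th shell, for every $j\ge0$.

Apply Lemma 1 with $A=B_R^c$ and $\eta=1/2$, using (D1) to bound the size of the bank. It gives $\int_A\sum q_kd_k\,d\rho\le C\Lambda Te^{-\Lambda}$. Since $|\nabla\log f|^2\le4T^{-2}\sum q_kd_k$, the contribution of $A$ to (2) is at most $\Lambda^Ce^{-\Lambda}/T$. ∎

### A.2 Compressing the boundary of a grain

Condition (D4) requires strong contraction in all directions, including those tangent to the boundary. This is possible because the boundary may be very rough. The construction is in the spirit of Whitney's function that is nonconstant on a connected set of critical points [23]. For a closed axis-parallel box $B$, write $B^{(t)}=B+[-t,t]^d$.

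**Lemma 5.** *For each $\eta\in(0,1)$ there are constants $c,C_j>0$ with the following property. For every box $B$ there are a diffeomorphism $\Theta$ and a compact set $G_B$ such that:*

1. *$B\subset G_B\subset B^{(1)}$, and the complement of $G_B$ has no bounded component;*
2. *$\Theta$ is the identity on $B$ and outside $B^{(2)}$, and $|\Theta-\mathrm{id}|\le\eta$;*
3. *$\|D\Theta\|\le1+\eta$, $\det D\Theta\ge c$ and $\|D^j\Theta\|\le C_j$ for $j\ge1$;*
4. *$\|D\Theta\|\le\eta$ within distance $c$ of $\partial G_B$.*

*Proof.* Call a set *scattered* if it is a union of pieces with uniformly bounded diameters and with mutual distances bounded below. Fix a small $\epsilon$. Let $0\le\zeta\le1$ be smooth, $1$-periodic, zero near the integers, and of mean at least $1-\epsilon/d$. Put
$$\Pi(y)=\zeta(y_d)\prod_{i<d}\zeta(y_d+y_i).$$
Its mean $\bar\Pi(y')$ in the last variable is at least $1-\epsilon$. The function
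$$\phi(y)=(1-\epsilon)\int_0^{y_d}\bigl(1-\Pi(y',t)/\bar\Pi(y')\bigr)dt$$
is periodic and satisfies $-\epsilon\le\partial_d\phi\le1-\epsilon$. The upper bound is attained outside the scattered set $\{\Pi\ne0\}$. Stretch the variables $y'$ so that the other first derivatives have modulus at most $\epsilon$.

Permute the coordinates and rescale by $\phi\mapsto t_i\phi(\cdot/t_i)$. This gives functions $\phi_i=O(t_i)$, with the same first-derivative bounds and with direction $i$ in place of direction $d$. Their exceptional sets $E_i$ have pieces of diameter $O(t_i)$ at mutual distance at least $c't_i$. Choose $1\gg t_1\gg\dots\gg t_d$.

Let $0\le\chi\le1$ vanish on $B$ and outside $B^{(2)}$, and equal $1$ on $B^{(3/2)}\setminus B^{(1/4)}$, with derivative bounds independent of $B$. With $\mathbf e_i$ the coordinate vectors, set
$$\Theta_i=\mathrm{id}-\chi\phi_i\mathbf e_i,\qquad\Theta=\Theta_1\circ\dots\circ\Theta_d .$$
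Each $\Theta_i$ is a diffeomorphism, because its $i$th component has $i$th derivative at least $\epsilon/2$. Moreover,
$$D\Theta(y)=\operatorname{diag}\bigl(1-(\chi\,\partial_i\phi_i)(y^{(i)})\bigr)+O_d(\epsilon),\qquad|y^{(i)}-y|=O(t_{i+1}),$$
where $t_{d+1}=0$. This proves properties 2 and 3. It also gives $\|D\Theta\|=O_d(\epsilon)$ at points of $B^{(5/4)}\setminus B^{(1/3)}$ whose distance from each $E_i$ is at least $c't_i/16$.

Start with $G_0=B^{(1/2)}$. Obtain $G_i$ by adjoining to $G_{i-1}$ every closed $c't_i/4$-neighbourhood of a piece of $E_i$ that meets it. Then $\partial G_i$ is at distance at least $c't_i/4$ from $E_i$ and lies within $O(t_i)$ of $\partial G_{i-1}$. Thus $\partial G_d$ is at distance at least $c't_i/8$ from every $E_i$. Fill the bounded components of the complement of $G_d$ to obtain $G_B$. ∎

Choose $\eta$ so small that $2\eta\le\min(\delta,1/M)$ and $(2\eta)^{-d}c_0^{d/2}\ge M$. Below, $F$ is a rescaled copy of $\Theta$, or of a modification satisfying $\|DF\|\le\|D\Theta\|+\eta$. The grain is $G=F(G_B)$, and $h_G$ is the image of $\lambda_G$ under $F$.

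To *insert* $G$ into a background density $h_0\ge Mn(\Lambda)$, set
$$\log h=\zeta\log h_G+(1-\zeta)\log h_0 .$$
Here $\zeta\circ F$ is a cutoff equal to $1$ within $c/3$ of $G_B$ and to $0$ beyond $2c/3$, with derivative bounds independent of $B$. Property 4 shows that $h\ge Mn(\Lambda)$ outside $G$ and gives the last condition of (D4). Grains inserted in disjoint boxes have a connected complement when $d\ge2$.

### A.3 The halo

Take $c_0\le\delta$ and $h_0=Mn(\Lambda)$. Tile space by cubes of side $\epsilon R$, and keep those contained in $B_R\setminus B_{\epsilon R}$. Identify each with $B^{(2)}$ for $B=[0,W]^d$. Insert the grain given by $\Theta$, with
$$b_G=\max\{\delta\Lambda,\ \Lambda-\textstyle\inf_{\rm cube}U\}.$$
Since $\Theta$ preserves $B^{(2)}$, the mass of $h_G$ on the cube is $\lambda_G(\epsilon R)^d$. Also $h=h_G$ on $B$, and $h\le h_G+h_0$ on the rest of the cube. Taking $W$ large and $\epsilon$ small therefore gives, by (3),
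$$\int h\le(1+O(\sqrt\delta))\,N(\Lambda).\tag{12}$$
The gradient of $\log h$ is bounded, so $\mathcal E(h)=O(1)$.

In case (ii), choose $\Lambda=(1-C_1\sqrt\delta)\Lambda_K$, with $C_1$ large and $\delta$ small. Then $\Lambda\le\ell$. Lemma 4 gives at most $K$ prototypes with $T\mathcal E\le\Lambda^Ce^{-\Lambda}$. Letting $\delta\to0$ proves the first assertion of Proposition 3.

### A.4 The core and its boundary shell

In case (iii), fix $0<\tau<\theta$ and a small $\delta$. Put $b=(1+\delta)\ell$ and $\lambda=(1+\delta)^{3d}n(b)$. Define $s$ and $\Lambda$ by
$$\tau K\rho_a=\lambda e^{-a(U-s)},\qquad\Lambda=s+(1+\delta/2)\ell .$$
The difference $s-s_\theta$ is a constant that tends to zero as $\tau\to\theta$ and $\delta\to0$. The error in Lemma 4 satisfies $\Lambda^Ce^{-\Lambda}/T=o(J(s))$. Fix $c_0\le\delta$ with $b\ge c_0\Lambda$, and then fix $M$ and $\eta$.

**Background.** Choose a constant $M_1$ with $M_1\lambda\ge2Mn(\Lambda)$. Let $v_0$ be smooth and zero near $-\infty$, with $v_0(t)\ge at+\log M_1$ and equality for $t\ge0$. Set
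$$h_0=\tau K\tilde\rho\,e^{v_0(U-s)},\qquad\tilde\rho=\sum_{j\le j_0}\frac{(-T\Delta/4)^j}{j!}\rho_a .$$
On $B_{R+3}$, the function $\log(\tilde\rho/\rho_a)$ and each of its derivatives are $O(T\ell^C)$. Hence $h_0\ge Mn(\Lambda)$.

Taylor's formula gives $\nabla\log(\tilde\rho*g)+a\nabla U=O(T^{j_0})$ on $B_R$. Since $J(s)\ge T^C$, a large fixed $j_0$ makes the contribution of this error $o(J(s))$.

**Grains in the shell.** Mollify $v_*$ with an even kernel and cut it off far to the left. This gives a smooth $v_1\ge\max(0,at)$ that vanishes near $-\infty$, equals $at$ for $t\ge2$, and satisfies $I(v_1)\le2a^2/e+\delta$. Put
$$m(t)=e^{v_1(t)-at}\ge1,\qquad\Psi(t)=\int_0^tm .$$
Let $S$ be large, with $v_0=v_1=0$ on $(-\infty,-S+1]$.

Near a point $x_0\in\{U=s\}$, use orthogonal coordinates $z$ centred at $x_0$, with length unit $1/|\nabla U(x_0)|$ and last axis along $\nabla U(x_0)$. The Hessian of $U$ is bounded, so $U-s\to z_d$ in $C^1$ on bounded sets, uniformly in $x_0$.

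Apply Lemma 5 to $B=[-W,W]^{d-1}\times[t_-,\Psi(S)]$, where $t_-=\Psi(-S)$. The lower face lies where $\rho$ is comparatively large, so the density oscillations caused by $\Theta$ must be removed there.

Let $\jmath=\det D(\Theta^{-1})$. Let $0\le\psi\le1$ be a translate of a fixed smooth function, equal to $1$ on $(-\infty,t_-]$ and to $0$ on $[t_-+1,\infty)$. Define
$$H(y)=\Bigl(y',\ y_d+\int_0^{y_d}\psi(t)\bigl(\jmath(y',t)-1\bigr)dt\Bigr),\qquad F=\Psi^{-1}\circ H\circ\Theta,$$
where $\Psi^{-1}$ acts on the last coordinate. The Jacobian of $H$ is $1+\psi(\jmath-1)>0$. The integrand is supported in $[t_--2,t_-+1]$, so $H$ is a diffeomorphism, and $H-\mathrm{id}$ is bounded in $C^1$ independently of $S$ and $W$.

Above the level $t_-+1$, the map $H$ is the identity and $\Psi^{-1}$ is $1$-Lipschitz. Below it, $\Psi^{-1}$ has derivative at most $e^{-a(S-1)}$. Since $F$ and $\Theta$ share their first $d-1$ components, $\|DF\|\le\|D\Theta\|+\eta$ for large $S$. Insert this grain with $b_G=b$, which satisfies (D3).

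The image of Lebesgue measure under $H\circ\Theta$ has density $\jmath/(1+\psi(\jmath-1))$, evaluated at the preimage under $H$. This equals $1$ wherever $\jmath=1$ or $\psi=1$. Hence $h_G=\lambda m(z_d)$ in the column $|z'|_\infty<W$, $z_d\le S$.

In this column, the part with $z_d\ge-S$ lies in the grain, and below it $\log h_G-\log h_0\to0$ in $C^1$. Consequently, locally in $C^1$ throughout the column,
$$\log\frac h{\tau K\rho_a}\longrightarrow v_1(z_d).$$
Above the column, the $z$-gradient of the left side is bounded independently of $S$ and $W$. Along the side faces it is bounded independently of $W$.

Each insertion lies in the box $[-W-3,W+3]^{d-1}\times[-S-3,S+3]$. At this scale the surface $\{U=s\}$ becomes flat. Disjoint boxes can therefore be placed along it so that their columns cover all but a fraction $O(1/W)+o(1)$ of its area. On $\{U\le s-S-4\}$, the choice of $\tilde\rho$ gives a contribution $o(J(s))$. Elsewhere, (4) and (8) apply. Together they give
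$$\mathcal E(h)\le\bigl(I(v_1)+Ce^{-S}+C_S/W+o(1)\bigr)J(s),$$
with $C$ independent of $S$ and $W$. Choose $S$ and then $W$ so that
$$\mathcal E(h)\le(2a^2/e+2\delta+o(1))\,J(s).\tag{13}$$

**Counting.** The mass of $h$ on $\{U\le s+S+4\}$ is at most $(\tau+o(1))K+O(\lambda s^{d/2})$. This is $(\tau+o(1))K$, since $\lambda=O(Ke^{-as})$.

If $\kappa=\infty$, the remaining mass is
$$O(N(\Lambda))=O\bigl((\ell^d+s^d)T^{-d/2}\bigr)=o(K).$$

If $\kappa<\infty$, then $s=O(\log\ell)$, so the shell lies inside $B_{\epsilon R}$. Insert the halo grains of Section A.3 as well. The background there is $O(n(\Lambda))$, so the argument for (12) bounds the remaining mass by $(1+O(\sqrt\delta))K_c$. These grains lie in a region of probability at most $T^c$, whereas $J(s)\ge\ell^{-C}$. They therefore preserve (13).

In both cases, Lemma 4 produces fewer than $K$ prototypes when $\delta$ is small. Let $\delta\to0$ and then $\tau\to\theta$. This proves the second assertion of Proposition 3. ∎

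## References

[1] G. Cirrincione, R. R. Kumar, Collapse-free prototype readout layer for transformer encoders, arXiv:2604.03850.

[2] G. Cirrincione, DDCL: Deep dual competitive learning, arXiv:2604.01740.

[3] M. Moradi Fard, T. Thonet, E. Gaussier, Deep k-Means: Jointly clustering with k-Means and learning representations, Pattern Recognit. Lett. 138 (2020).

[4] Y. He, Imbalanced data clustering using Equilibrium K-Means, arXiv:2402.14490.

[5] S. Graf, H. Luschgy, Foundations of Quantization for Probability Distributions, Lecture Notes in Math. 1730, Springer, 2000.

[6] F. J. Felix Arredondo, M. A. Ucan Puc, C. Astengo Nouguez, K-Means as the zero-temperature limit of normalized RBF assignments, arXiv:2603.04625.

[7] S. Torquato, G. Zhang, F. H. Stillinger, Ensemble theory for stealthy hyperuniform disordered ground states, Phys. Rev. X 5 (2015) 021020.

[8] S. Ghosh, J. L. Lebowitz, Generalized stealthy hyperuniform processes: maximal rigidity and the bounded holes conjecture, arXiv:1707.04328.

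[9] A. Cohen, H. Cohn, M. Viazovska, The stealthiest particle configurations in 8 and 24 dimensions, arXiv:2609.03121.

[10] D. Bakry, F. Barthe, P. Cattiaux, A. Guillin, A simple proof of the Poincaré inequality for a large class of probability measures, Electron. Commun. Probab. 13 (2008).

[11] A. Hyvärinen, Estimation of non-normalized statistical models by score matching, J. Mach. Learn. Res. 6 (2005).

[12] S. Ghosh, N. Ignatiadis, F. Koehler, A. Lee, Stein's unbiased risk estimate and Hyvärinen's score matching, arXiv:2502.20123.

[13] M. D. Donsker, S. R. S. Varadhan, Asymptotic evaluation of certain Markov process expectations for large time, I, Comm. Pure Appl. Math. 28 (1975).

[14] H. Cohn, N. Elkies, New upper bounds on sphere packings I, Ann. of Math. 157 (2003).

[15] M. Viazovska, The sphere packing problem in dimension 8, Ann. of Math. 185 (2017).

[16] H. Cohn, A. Kumar, S. D. Miller, D. Radchenko, M. Viazovska, The sphere packing problem in dimension 24, Ann. of Math. 185 (2017).

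[17] OpenAI, A sharp Fourier certificate for planar circle packing, preprint, github.com/openai/math, 2026.

[18] X. Fang, W. Mou, Y. Yuan, D. Kong, T. G. J. Rudner, A unified rate-distortion perspective on vector, product, and scalar quantization, arXiv:2609.02107.

[19] T. Villmann, J. C. Claussen, Magnification control in self-organizing maps and neural gas, Neural Comput. 18 (2006).

[20] A. Krishna, S. Mak, R. Joseph, Distributional clustering: A distribution-preserving clustering method, arXiv:1911.05940.

[21] Y. Ma, Y. Wu, P. Yang, On the best approximation by finite Gaussian mixtures, arXiv:2404.08913.

[22] A. Bondarenko, D. Radchenko, M. Viazovska, Optimal asymptotic bounds for spherical designs, Ann. of Math. 178 (2013).

[23] H. Whitney, A function not constant on a connected set of critical points, Duke Math. J. 1 (1935).
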